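# A SHORT PROOF OF THE TRAINING ERROR FORMULA FOR LINEAR ECHO STATE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives a short, self-contained proof of the theorem of Couillet, Wainrib, Sevi and Tiomoko Ali on the training error of large linear echo-state networks with Gaussian internal noise. As in the original, the connectivity norm stays below a constant smaller than one, the signal matrix has bounded norm, and the ratio of network size to training length $T$ tends to a limit in $[0,1)$. The proof joins the deterministic formula to the actual error by a Brownian path, and applies Itô's formula and Grönwall's lemma once each. Under the same assumptions, it also shows that the formula holds, up to a vanishing additive error, for noise amplitudes as small as $e^{-o(T)}$.

***Index Terms***: Echo-state networks, random matrix theory, deterministic equivalents, Itô calculus.

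## 1. INTRODUCTION

An echo-state network (ESN) is a recurrent network whose internal connections are fixed and whose readout is fitted by least squares [1]. For a linear ESN with $n$ noisy nodes trained over $T>n$ steps, Couillet, Wainrib, Sevi and Tiomoko Ali showed that the training error is asymptotically deterministic, and expressed it through two coupled matrix equations [2, Theorem 1].

The only earlier proof known to us is in the long version [3] of that article. It first finds a deterministic equivalent for a ridge-regularized resolvent, by Gaussian integration by parts and the Nash–Poincaré inequality. It then removes the input from the resulting equations. Finally, it lets the ridge parameter vanish, which requires uniformity in that parameter.

The objective of the present article is a more direct proof. We observe that the formula and the true error are the same quadratic form of the inverse of a block matrix, taken at the two ends of one path. Along this path the noise is switched on as a Brownian motion while the solution of the equations is switched off linearly. The equations say that the two effects cancel in Itô's formula at time zero, and Grönwall's lemma propagates the cancellation. This one computation gives both the concentration of the error and its value. There is no ridge limit to take, no stability analysis of the equations, and no expansion over time lags.

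Paths of this type are not new. They are the characteristics of Pastur [4], turned into a stochastic proof method by von Soosten and Warzel [5] and applied to correlated matrices by Erdős, Henheik and Riabov [6]. A related Brownian interpolation appears in [7]. Closest in spirit is the recent work of Bosch [8] on training dynamics with i.i.d. Gaussian designs, which freezes a reaction term at its deterministic value and concludes by a Grönwall argument. Our contribution is to run such an argument for the correlated states of an ESN, directly at zero ridge. We also borrow the monotone iteration of Yates [9], the use of row distances to bound an inverse as in [10], and the observation of [3] that the signal matrix is nearly of low rank. Everything we need from these ideas is proved below.

## 2. MAIN RESULTS

### 2.1. Generic $W$

The network state $x_t\in\mathbb R^n$ obeys

$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1},\tag{1}$$

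where $\eta>0$ and the $\varepsilon_t\sim\mathcal N(0,I_n)$ are independent. The matrix $W$, the vector $m$, the scalar inputs $u_t$ and the target $r\in\mathbb R^T$ are deterministic and may depend on $n$. Following [3, Section 2], the states at times $0,\dots,T-1$ are represented by

$$X=\sqrt T\,(A+\eta Z),\qquad A=MU,\qquad Z=\frac1{\sqrt T}\Big\{\sum_{k\ge0}W^k\varepsilon_{t-k}\Big\}_{t=0}^{T-1},\tag{2}$$

with $M=[m,Wm,\dots,W^{T-1}m]$ and $U=T^{-1/2}\{u_{j-i}\}_{i,j=1}^T$. The short version [2] leaves Gaussianity implicit and prints $U$ transposed and without its normalization. We use the conventions of [3], where the theorem is proved. Initialization at a finite time is treated in Section 3.

For $T>n$, the least-squares training error is

$$E_\eta(u,r)=\frac1T\,r^\top\big(I_T-X^\top(XX^\top)^{-1}X\big)r .$$

**Assumption 1 (Large $n,T$ limit)** *As $n\to\infty$,*

1. $n/T\to c\in[0,1)$,
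2. $\limsup_n\|W\|<1$,
3. $\limsup_n\|AA^\top\|<\infty$.

Let $[J^q]_{ij}\equiv\delta_{i+q,j}$ and $S_q\equiv\sum_{k\ge0}W^{k+(-q)^+}(W^{k+q^+})^\top$, where $q^+=\max(q,0)$. The equations of [2] are

$$\mathcal R=c\Big\{\frac1n\operatorname{tr}\big(S_{i-j}\tilde{\mathcal R}^{-1}\big)\Big\}_{i,j=1}^T,\qquad \tilde{\mathcal R}=\sum_{q\in\mathbb Z}\frac1T\operatorname{tr}\big(J^q(I_T+\mathcal R)^{-1}\big)S_q.\tag{3}$$

We call a solution *positive* if $\mathcal R\succeq0$ and $\tilde{\mathcal R}\succ0$. The solution used in [3], a limit of positive semidefinite matrices, is of this kind. Given a positive solution, set

$$\tilde{\mathcal Q}\equiv\big(I_T+\mathcal R+\eta^{-2}A^\top\tilde{\mathcal R}^{-1}A\big)^{-1}.$$

**Theorem 1 (Asymptotic MSE [2])** *Let Assumption 1 hold, with $\eta>0$ fixed and $\|r\|=O(\sqrt T)$. Then (3) has a positive solution for all large $n$ and, for any choice of positive solutions, almost surely,*

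$$\Big|E_\eta(u,r)-\frac1Tr^\top\tilde{\mathcal Q}r\Big|\to0 .$$

We prove it in the following quantitative form.

**Theorem 2 (Finite-size bound)** *Let Items 1 and 2 of Assumption 1 hold. There exist $C$ and $n_0$, independent of $\eta,m,u,r$, such that for $n\ge n_0$ the system (3) has a positive solution, and each positive solution satisfies, with probability at least $1-3T^{-2}$,*

$$\Big|E_\eta(u,r)-\frac1Tr^\top\tilde{\mathcal Q}r\Big|\le C\,\frac{\|r\|^2}{T}\left(\sqrt{\frac{\log T}{T}}+\Big|\frac nT-c\Big|+\frac{\log(1+\|A\|/\eta)}{T}\right).$$

Since $T>n$, the failure probabilities are summable in $n$. Theorem 1 therefore follows from Theorem 2 and the Borel–Cantelli lemma.

From now on, $n$ is large enough that $\|W\|\le\rho$ for a fixed $\rho\in(0,1)$ and that $T-n\ge(1-c)T/2$. We put $\kappa\equiv(1-\rho)^{-2}$. The letter $C$ denotes constants that depend only on $c$ and $\rho$. Besides Itô's formula and Grönwall's lemma, we use two textbook facts.

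**(a)** There is a set $\mathcal V_d$ of at most $9^d$ unit vectors of $\mathbb R^d$ such that $\|B\|\le2\max_{a\in\mathcal V_d}|a^\top Ba|$ for every symmetric $d\times d$ matrix $B$ [11, Lemmas 5.2 and 5.4].

**(b)** A continuous local martingale $\ell$ with $\ell_0=0$ satisfies, for all $x,\nu>0$ [12, Chapter IV],

$$\mathbb P\Big(\sup_{s\le1}|\ell_s|\ge\sqrt{2x\nu},\ \langle\ell\rangle_1\le\nu\Big)\le2e^{-x}.$$

### 2.2. Noise covariance and fixed point

Although the columns of $Z$ are dependent, its covariance is comparable to that of a matrix with i.i.d. entries.

**Lemma 1 (Noise covariance)** *For every $B\in\mathbb R^{n\times T}$,*

$$\frac{\|B\|_F^2}{4T}\le\mathbb E\big(\operatorname{tr}B^\top Z\big)^2\le\frac{\kappa\|B\|_F^2}{T}.$$

**Proof.** Let $b_0,\dots,b_{T-1}$ be the columns of $B$, let $b_t=0$ for all other $t\in\mathbb Z$, and set $y_t\equiv\sum_{k\ge0}(W^\top)^kb_{t+k}$. Then $\sqrt T\operatorname{tr}B^\top Z=\sum_ty_t^\top\varepsilon_t$ has variance $\|y\|^2\equiv\sum_t\|y_t\|^2$. Since $b_t=y_t-W^\top y_{t+1}$, the triangle inequality in $\ell^2$ gives $(1-\rho)\|y\|\le\|B\|_F\le2\|y\|$. ∎

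The columns of $Z$ satisfy $\mathbb E[Z_{\cdot i}Z_{\cdot j}^\top]=S_{j-i}/T$. Hence, for symmetric $B$ of the appropriate size,

$$\Phi(B)\equiv\mathbb E[Z^\top BZ]=\Big\{\frac1T\operatorname{tr}(S_{i-j}B)\Big\}_{i,j=1}^T,\qquad \Psi(B)\equiv\mathbb E[ZBZ^\top]=\sum_q\frac1T\operatorname{tr}(J^qB)\,S_q .$$

With $\theta\equiv cT/n$, the system (3) becomes

$$\mathcal R=\theta\,\Phi(\tilde{\mathcal R}^{-1}),\qquad\tilde{\mathcal R}=\Psi\big((I_T+\mathcal R)^{-1}\big).\tag{4}$$

The maps $\Phi$ and $\Psi$ preserve the order $\preceq$ and are adjoint for the trace inner product. Diagonalizing $B$ and applying Lemma 1 to rank-one matrices gives

$$\frac{\operatorname{tr}B}{4T}\,I\preceq\Phi(B),\ \Psi(B)\preceq\frac{\kappa\operatorname{tr}B}{T}\,I\qquad(B\succeq0).\tag{5}$$

**Lemma 2 (Fixed point)** *The system (4) has a positive solution. Every positive solution satisfies $\|\mathcal R\|\le C$ and $C^{-1}I_n\preceq\tilde{\mathcal R}\preceq CI_n$.*

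**Proof.** For $R\succeq0$, put $\tilde R\equiv\Psi((I+R)^{-1})\succ0$ and $F(R)\equiv\theta\Phi(\tilde R^{-1})\succeq0$. The map $F$ is continuous, and it is nondecreasing because it involves two inversions. If $R\preceq F(R)$, adjointness gives

$$T-\operatorname{tr}(I+R)^{-1}=\operatorname{tr}\big(R(I+R)^{-1}\big)\le\operatorname{tr}\big(F(R)(I+R)^{-1}\big)=\theta\operatorname{tr}\big(\tilde R^{-1}\tilde R\big)=cT .$$

By (5), it follows that $\frac{1-c}4I\preceq\tilde R\preceq\kappa I$, and then that $F(R)\preceq\frac{4\kappa c}{1-c}I$. These bounds apply to every fixed point. They also apply to the nondecreasing sequence $0,F(0),F(F(0)),\dots$, which therefore converges to a fixed point. ∎

### 2.3. The interpolating path

Fix a positive solution. Let $(Z_s)_{0\le s\le1}$ be the Brownian motion in $\mathbb R^{n\times T}$ with $Z_0=0$ and $Z_1$ distributed as $Z$. Define

$$X_s\equiv\frac A\eta+Z_s,\qquad H_s\equiv\begin{pmatrix}I_T+(1-s)\mathcal R&X_s^\top\\X_s&-(1-s)\tilde{\mathcal R}\end{pmatrix},\qquad G_s\equiv H_s^{-1}.$$

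By block inversion, the upper-left $T\times T$ blocks at the two ends are

$$[G_0]_{11}=\tilde{\mathcal Q},\qquad[G_1]_{11}=I_T-X_1^\top(X_1X_1^\top)^{-1}X_1.\tag{6}$$

As $X_1$ is distributed as $X/(\eta\sqrt T)$, these are the two matrices that Theorem 2 compares. We need one a priori estimate along the path.

**Lemma 3 (Bound on the inverse)** *Almost surely, $H_s$ is invertible for all $s\in[0,1]$. Moreover, whatever the matrix $A$, we have $\|G_0\|\le C$, and for large $n$ the event*

$$\Omega\equiv\Big\{\int_0^1\|G_s\|^4\,ds\le C\Big\}$$

*has probability at least $1-e^{-(T-n)/4}$.*

**Proof.** Put $\Lambda\equiv I+(1-s)\mathcal R$ and $K\equiv(1-s)\tilde{\mathcal R}+X_s\Lambda^{-1}X_s^\top$. By Lemma 2,

$$K\succeq C^{-1}\big((1-s)I+X_sX_s^\top\big).$$

So $K\succ0$ for all $s<1$. This also holds almost surely for $s=1$, since $X_1$ has a density. Block inversion gives

$$G_s=\begin{pmatrix}\Lambda^{-1}&0\\0&0\end{pmatrix}-LL^\top,\qquad L\equiv\begin{pmatrix}\Lambda^{-1}X_s^\top\\-I\end{pmatrix}K^{-1/2}.$$

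Since $\Lambda\succeq I$, we have $X_s\Lambda^{-2}X_s^\top\preceq K$ and so $L^\top L\preceq I+K^{-1}$. Hence $\|G_s\|\le1+\|K^{-1}\|$. This is at most $C$ when $s\le\frac12$, and is always at most $1+C\xi_s$, where $\xi_s\equiv\|(X_sX_s^\top)^{-1}\|$.

Now fix $s\in[\frac12,1]$ and a unit vector $a\in\mathbb R^n$, and put $p\equiv T-n+1$. Let $O$ be an orthogonal matrix with first row $a^\top$. Then $a^\top(X_sX_s^\top)^{-1}a=\Delta^{-2}$, where $\Delta$ is the distance from the first row of $OX_s$ to the span of its other rows.

By Lemma 1, the entries of $OX_s$ form a Gaussian vector with covariance $\succeq(8T)^{-1}I$. This lower bound is preserved by conditioning, which takes a Schur complement, and by orthogonal projection. Given the other rows, $\Delta$ is thus the norm of a Gaussian vector of $\mathbb R^p$ whose density is at most $(8T/2\pi)^{p/2}$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$, so

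$$\mathbb P(\Delta^2\le\delta)\le(8eT\delta/p)^{p/2}\qquad(\delta>0).$$

Using (a) and $n\le T\le Cp$, we obtain, for all $y>0$,

$$\mathbb P(\xi_s\ge y)\le9^n\Big(\frac{16eT}{py}\Big)^{p/2}\le\Big(\frac Cy\Big)^{p/2}.\tag{7}$$

Integrating this tail gives $\mathbb E\,\xi_s^{p/4}\le2C^{p/4}$. Therefore $\mathbb E\|G_s\|^{p/4}\le C_1^{p/4}$ for all $s\in[0,1]$, with $C_1$ depending only on $c$ and $\rho$. For $p\ge16$, Jensen's inequality yields $\mathbb E\big(\int_0^1\|G_s\|^4ds\big)^{p/16}\le C_1^{p/4}$. By Markov's inequality, the integral exceeds $(eC_1)^4$ with probability at most $e^{-p/4}$. ∎

### 2.4. Proof of Theorem 2

Existence is given by Lemma 2, and we may assume $r\ne0$. Let $v\equiv(r^\top,0)^\top/\|r\|\in\mathbb R^{T+n}$. By (6), the quantity to be bounded has the law of $\frac{\|r\|^2}T|v^\top(G_1-G_0)v|$. Set

$$Y_s\equiv\begin{pmatrix}0&Z_s^\top\\Z_s&0\end{pmatrix},\qquad\Sigma\equiv\begin{pmatrix}\mathcal R&0\\0&-\tilde{\mathcal R}\end{pmatrix},$$

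and let $\mathcal S$ be the deterministic linear map on symmetric matrices defined by $\mathcal S(B)\equiv\mathbb E[Y_1BY_1]$. For every square matrix $B$ of size $T+n$, Lemma 1 gives

$$\mathbb E(\operatorname{tr}BY_1)^2\le\frac{2\kappa}T\|B\|_F^2.\tag{8}$$

In particular, $0\le a^\top\mathcal S(bb^\top)a=\mathbb E(a^\top Y_1b)^2\le2\kappa/T$ for unit vectors $a,b$. Diagonalizing a symmetric $B$, we get

$$\|\mathcal S(B)\|\le\frac{2\kappa}T\operatorname{rank}(B)\,\|B\|\le4\kappa\|B\|.\tag{9}$$

**Step 1: Itô's formula.** We have $dH_s=dY_s-\Sigma\,ds$ and $dG=-G\,dH\,G+G\,dH\,G\,dH\,G$. Hence

$$G_s=G_0-N_s+\int_0^sG_\tau D_\tau G_\tau\,d\tau,\qquad N_s\equiv\int_0^sG_\tau\,dY_\tau\,G_\tau,\qquad D_s\equiv\Sigma+\mathcal S(G_s).\tag{10}$$

It remains to show that $D$ and the martingale $N$ contribute little.

**Step 2: the drift is small at time zero.** Let $\bar G\equiv\operatorname{diag}\big((I+\mathcal R)^{-1},-\tilde{\mathcal R}^{-1}\big)$, which is the value of $G_0$ for $A=0$. Since $\mathcal S(\operatorname{diag}(B_1,B_2))=\operatorname{diag}(\Phi(B_2),\Psi(B_1))$, the system (4) gives

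$$\Sigma+\mathcal S(\bar G)=\operatorname{diag}\big((\theta-1)\Phi(\tilde{\mathcal R}^{-1}),\,0\big).$$

By (5) and Lemma 2, this matrix has norm at most $C|c-n/T|$.

To compare $G_0$ with $\bar G$, let $a_t\equiv\sum_{k<T}W^kmu_{t-k}$, $0\le t<T$, be the columns of $\sqrt TA$. For $t\ge1$, the vector $a_t-Wa_{t-1}$ lies in the span of $m$ and $W^{T}m$ (the $T$-th power). So $A-WAJ^1$ has rank at most $3$, and by telescoping $A-W^kAJ^k$ has rank at most $3k$.

Let $G'$ be the value of $G_0$ when $A$ is replaced by $W^kAJ^k$. By Lemma 3, the matrices $G_0$, $G'$ and $\bar G$ have norm at most $C$. The identity $B_1^{-1}-B_2^{-1}=B_1^{-1}(B_2-B_1)B_2^{-1}$ then gives

$$\operatorname{rank}(G_0-G')\le6k,\qquad\|G'-\bar G\|\le C\rho^k\|A\|/\eta .$$

Take the least $k$ with $\rho^{-k}\ge T(1+\|A\|/\eta)$, and apply (9) to both differences. We obtain

$$\|D_0\|\le C\Big(\Big|\frac nT-c\Big|+\frac{\log T+\log(1+\|A\|/\eta)}T\Big).\tag{11}$$

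**Step 3: the martingale is small.** Let $B\ne0$ be deterministic and symmetric. By (8), the local martingale $\operatorname{tr}(BN_s)=\int_0^s\operatorname{tr}(G_\tau BG_\tau\,dY_\tau)$ has quadratic variation at most $\frac{2\kappa}T\|B\|_F^2\int_0^1\|G_\tau\|^4d\tau$. Thus (b) gives

$$\mathbb P\Big(\Omega\cap\Big\{\sup_{s\le1}|\operatorname{tr}(BN_s)|>C\|B\|_F\sqrt{x/T}\Big\}\Big)\le2e^{-x}.$$

We use this first with $B=vv^\top$ and $x=2\log T$. We then use it with $B=\mathcal S(aa^\top)$ and $x=6T$, for each of the at most $9^{2T}$ vectors $a\in\mathcal V_{T+n}$. For these choices, $\operatorname{tr}(BN_s)=a^\top\mathcal S(N_s)a$, and (9) gives $\|B\|_F\le\sqrt{2T}\,\|B\|\le C/\sqrt T$. By (a) and a union bound, $\Omega$ holds together with

$$|v^\top N_1v|\le C\sqrt{\frac{\log T}T},\qquad\sup_{s\le1}\|\mathcal S(N_s)\|\le\frac C{\sqrt T},\tag{12}$$

outside an event of probability at most $e^{-(T-n)/4}+2T^{-2}+2\cdot9^{2T}e^{-6T}$. This is at most $3T^{-2}$ for large $n$.

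**Step 4: Grönwall's lemma.** Suppose that $\Omega$ and (12) hold, so that $\int_0^1\|G_\tau\|^2d\tau\le C$. Applying $\mathcal S$ to (10) and using (9),

$$\|D_s\|\le\|D_0\|+\frac C{\sqrt T}+4\kappa\int_0^s\|G_\tau\|^2\|D_\tau\|\,d\tau .$$

Grönwall's lemma gives $\sup_{s\le1}\|D_s\|\le C(\|D_0\|+T^{-1/2})$. Returning to (10),

$$|v^\top(G_1-G_0)v|\le|v^\top N_1v|+\sup_{s\le1}\|D_s\|\int_0^1\|G_\tau\|^2d\tau\le C\Big(\sqrt{\frac{\log T}T}+\|D_0\|\Big).$$

Together with (11), this proves Theorem 2, and hence Theorem 1. ∎

## 3. CONCLUDING REMARKS

The noise level enters Theorem 2 only through a logarithm. Theorem 1 therefore remains true for a varying $\eta$, provided that $\log(1+1/\eta)=o(T)$. This extends the range $\eta^2\gg n^{-1/2}$ indicated in [2, 3]. The extension concerns the additive error of the implicit formula. It gives no control of the relative error when $E_\eta(u,r)$ itself tends to zero.

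For $c>0$, the condition $o(T)$ cannot be replaced by $O(T)$. Let $W$ be $\rho$ times the nilpotent shift $e_i\mapsto e_{i+1}$, and take $m=e_1$, $u_t=\sqrt T\delta_{t,0}$ and $r=\sqrt Te_T$. Then $A=[\operatorname{diag}(1,\rho,\dots,\rho^{n-1}),\,0]$, the matrix $S_0$ is diagonal, and the other $S_q$ have zero diagonal. So $\mathcal R=\frac c{1-c}I_T$ and $\tilde{\mathcal R}=(1-c)S_0$ solve (3), and the formula equals $1-c$ for every $\eta$. For $\eta=\rho^{2n}$, however, $\eta\|Z\|=o(\rho^n)$ almost surely, by $\mathbb E\|Z\|_F^2\le\kappa n$ and the Borel–Cantelli lemma. Since $Ae_T=0$,

$$0\le1-E_\eta(u,r)\le\Big(\frac{\eta\|Z\|}{\rho^{n-1}-\eta\|Z\|}\Big)^2\to0 .$$

Finally, the representation (2) uses stationary noise and drops inputs older than $T$ steps. Neither convention matters when $\eta$ is fixed and $\|m\|\sup_t|u_t|=O(1)$. To see this, let $x_t^\infty$ be the solution of (1) started in the infinite past. It differs from the corresponding column of (2) by $O(\rho^T)$. It differs from the solution started at $x_{-t_0}=0$ by $W^{t+t_0}x^\infty_{-t_0}$, and $\|x^\infty_{-t_0}\|=O(\sqrt T)$ almost surely. If $t_0\to\infty$, these changes perturb $H_1$ by $o(1)$ in norm. By (7), $\|G_1\|$ is almost surely bounded for large $n$, so $G_1$ and $E_\eta(u,r)$ also change by $o(1)$. Theorem 1 thus applies to these trajectories as well.
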